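# Three rewards suffice: tight limits of rewarded soups on complete families of strongly concave rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewarded soups train one expert per reward and serve each user by interpolating the experts' weights. The original guarantees concern quadratic rewards, and the measured Pareto fronts mostly concern two rewards. We study smooth, strongly concave rewards on $\mathbb R^d$, $d\ge3$, with condition number $\kappa$. We assume that the family of rewards is *complete*: every weight vector is the optimum of a reward, whose gradient depends continuously on that vector.

For every such family, the worst relative regret with any number of rewards is at most $(2\kappa)^{O(1)}$ times the worst relative regret with three, independently of $d$. A polynomial factor in $\kappa$ is necessary. Three cannot be replaced by two: soups can be optimal for all pairs and have regret of the largest possible order, $\kappa$, on a triple. We also prove a lower bound for every such family. If its gradient directions deviate from linearity by an angle $\alpha$, its three-reward regret is at least $\alpha^2/((2\kappa)^{O(1)}\log^2 d)$. For small $\alpha$ and large $d$, an explicit non-quadratic family with $\kappa=3$ attains this order for every number of rewards from three upward.

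## 1 Introduction

A model is often fine-tuned before its user's preferences are known. Ramé et al. [1] proposed rewarded soups (RS) for this situation. One expert is trained for each of $N$ rewards, and the user later selects a convex combination of their weights. The method rests on two working hypotheses: linear mode connectivity, and Pareto optimality of the interpolated weights.

**Quadratic guarantees.** RS is optimal for quadratic rewards with Hessians proportional to the identity [1, Lemma 2]. For two quadratic rewards with co-diagonalizable Hessians, its regret is bounded in terms of their eigenvalue ratios [1, Lemma 3]. Later work gave instances on which RS is suboptimal [2, 3]. These results leave open what good performance on a few rewards implies for many, and how far from the quadratic model good performance can persist.

**More rewards and more parameters.** Both issues are raised by [1]. Its fronts are drawn for pairs of rewards, and scaling is supported by experiments with up to five. Its Appendix B.2 also suggests that additional parameters help interpolation. We examine both effects when the rewards range over a complete, well-conditioned family (Assumption 1). Our contributions, all under this assumption and for $d\ge3$, are the following.

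- The regret with three rewards determines the regret with any larger number, up to a polynomial in the condition number (Theorem 1). Neither the number three nor the polynomial dependence can be removed (Theorem 3).
- A family whose gradient directions are at angle $\alpha$ from linear has regret at least of order $\alpha^2/\log^2d$, for a fixed condition number (Theorem 2). This order is attained for small $\alpha$ and large $d$ (Theorem 4). The gain of $\log^2 d$ is impossible for quadratic rewards.

## 2 Rewarded soups on complete families

### 2.1 Fine-tuning with diverse rewards

We index each reward by its expert $y$ and write $R_y=-L_y$. The Euclidean norm is $|\cdot|$, and $\hat x=x/|x|$.

**Assumption 1 (Complete $\kappa$-conditioned family).** For every $y\in\mathbb R^d$, the loss $L_y:\mathbb R^d\to\mathbb R$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and has minimum $L_y(y)=0$. For every $\theta$, the map $y\mapsto\nabla L_y(\theta)$ is continuous.

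Given experts $y_1,\dots,y_N$ and a preference $\mu$ in the simplex $\Delta_N$, let $L_\mu=\sum_i\mu_iL_{y_i}$. Denote its minimizer by $\theta_\mu$ and its minimum by $L_\mu^*$. The number $L^*_\mu$ is the unavoidable cost of serving these rewards with a single model. As in [1], the regret of the best soup is
$$\Delta R_\mu=\min_{\lambda\in\Delta_N}L_\mu\Big(\sum_i\lambda_iy_i\Big)-L_\mu^* .$$
The coefficients $\lambda$ are selected a posteriori and need not equal $\mu$.

The **relative regret** $\rho_N$ of the family is the least $\rho$ such that $\Delta R_\mu\le\rho L_\mu^*$ for all $y_1,\dots,y_N$ and all $\mu$. We have
$$0\le\rho_2\le\rho_3\le\dots\le\kappa-1. \tag{1}$$
The last bound follows by taking $\lambda=\mu$ and using $\frac12|\theta-y|^2\le L_y(\theta)\le\frac\kappa2|\theta-y|^2$.

**Remark 1.** Up to additive constants, Assumption 1 covers the translates of one well-conditioned loss. It also covers the regularized linear rewards $\langle g,\theta\rangle-\Phi(\theta)$, $g\in\mathbb R^d$, for a well-conditioned $\Phi$. Completeness is natural in RLHF: the reward $\beta\log(\pi_y/\pi_{\rm ref})$ has KL-regularized objective $-\beta\,\mathrm{KL}(\pi_\theta\|\pi_y)$, which is maximal at $\theta=y$ [4]. The global curvature bounds are an idealization. They imply linear mode connectivity, so only Pareto optimality is at stake.

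### 2.2 Properties of the regret

#### 2.2.1 From three rewards to any number

**Theorem 1.** There is an absolute constant $C$ such that, under Assumption 1, for all $d\ge3$ and $N\ge3$,
$$\rho_3\le\rho_N\le(2\kappa)^C\rho_3 .$$

Thus a failure of RS with many rewards forces a comparable failure with three rewards of the same family. The proof is in Appendix A.4. It considers, at a fixed $\theta$, the map sending the direction of a gradient to the direction of its expert. If $\rho_3$ is small, this map nearly preserves coplanarity. We show that it can be rescaled to be nearly additive. The rescaling supplies the coefficients $\lambda$, and a sampling argument prevents errors from accumulating with $N$.

#### 2.2.2 A lower bound for every family

In the exact case of [1, Lemma 2], the gradient $\nabla R_y(\theta)$ points along $y-\theta$. We measure the departure from this situation while allowing an arbitrary linear correction at each location and scale. Define the **twist** of the family as
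$$\alpha=\sup_{\theta\in\mathbb R^d,\ r>0}\ \ \inf_{A\in GL_d(\mathbb R)}\ \ \sup_{|y-\theta|=r}\ \angle\big(\nabla R_y(\theta),\,A(y-\theta)\big).$$
It vanishes for quadratics with proportional Hessians. It also vanishes for smooth Bregman losses $D_\varphi(y,\theta)$, where one takes $A=\nabla^2\varphi(\theta)$.

**Theorem 2.** There is an absolute constant $C$ such that, under Assumption 1, for all $d\ge3$,
$$\rho_3\ \ge\ \frac{\alpha^2}{(2\kappa)^C\log^2d}.$$

The proof is also in Appendix A.4.

**Remark 2.** If all rewards in the family are quadratic, then $\rho_2\ge\alpha^2/(2\kappa)^C$, and a small $\rho_2$ forces nearly proportional Hessians (Lemma 4). The first two examples below therefore show behavior that the quadratic model cannot exhibit.

## 3 Examples

### 3.1 Normed rewards: optimal on pairs, poor on triples

**Theorem 3.** There is an absolute constant $c>0$ such that, for every sufficiently large $\kappa$:

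- (a) some family on $\mathbb R^3$ satisfying Assumption 1 has $\rho_2=0$ and $\rho_3\ge c\kappa$;
- (b) some family on $\mathbb R^{50}$ satisfying Assumption 1 has $\rho_{50}\ge\sqrt\kappa\,\rho_3>0$.

By (1), part (a) says that optimality on all pairs improves the general guarantee by at most a constant factor. Part (b) shows that the best factor in Theorem 1 is $\kappa^{\Theta(1)}$.

*Proof.* Both parts use one construction.

**Construction.** Let $q(x)=\|x\|^2$ be proportional to $\|x\|_m^2+\xi|x|^2$, normalized so that sign vectors have norm $1$. For fixed $d$, choose an even $m$ large enough and $\xi>0$ small enough that $\|x\|\ge0.995\|x\|_\infty$. The function $q$ is strongly convex with Lipschitz gradient.

Let $\psi$ be convex, with $\psi(0)=0$ and with $\psi'$ Lipschitz, equal to $1$ on $[0,1]$, and eventually constant. Almost everywhere, the Hessian of $\psi\circ q$ is $\psi'\nabla^2q+\psi''\nabla q\nabla q^\top$. Hence a fixed multiple of $\psi(q(\theta-y))$ satisfies Assumption 1 whenever
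$$\kappa\ge C_q\big(\sup_s\psi'(s)+\sup_s s\psi''(s)\big),$$
where $C_q$ depends only on $q$. The multiple does not affect $\rho_N$, and we omit it.

For any $\theta$, divide the segment $[y_1,y_2]$ in the ratio $\|\theta-y_1\|:\|\theta-y_2\|$. By the triangle inequality, the resulting soup is no farther from either expert than $\theta$ is. So $\rho_2=0$.

Now take $N=d$, $y_i=2e_i$ and uniform $\mu$. The point $(1,\dots,1)$ shows that $L_\mu^*\le\psi(1)=1$. By symmetry and convexity, the best soup is the barycenter. Its distance to each expert is at least $J=0.995(2-2/d)$. Therefore
$$\rho_d\ge\psi(J^2)-1. \tag{2}$$

**Part (a).** Let $d=3$, so $J\ge5/4$. Let $\psi'$ increase linearly from $1$ to $\Lambda$ on $[1,2]$ and stay constant afterwards. We may take $\Lambda$ proportional to $\kappa$, and (2) is at least a constant times $\Lambda$.

**Part (b).** Let $d=50$, so $J^2\ge3.8$. For real $p\ge2$, set $\psi'(s)=\min(\max(s,1),4)^{p-1}$. We may take $\kappa=C_q\,p\,4^p$, and (2) gives $\rho_{50}\ge(3.8^p-1)/p$.

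To bound $\rho_3$, consider three experts and a point $\theta$ distinct from them. Put $t_i=1/\|\theta-y_i\|$, $\lambda_i=t_i^2/\sum_jt_j^2$ and $\theta'=\sum_i\lambda_iy_i$. Using $\|y_i-y_j\|\le1/t_i+1/t_j$ and $t_it_j\le\frac{11}{16}t_i^2+\frac38t_j^2$, we get
$$\frac{\|\theta'-y_i\|}{\|\theta-y_i\|}\le\frac{\sum_{j\ne i}(t_j^2+t_it_j)}{\sum_jt_j^2}\le\frac{11}8 .$$
Since $\psi(ts)\le t^p\psi(s)$ for $t\ge1$, it follows that $\rho_3\le(121/64)^p$. As $3.8\cdot64/121>2$, we obtain $\rho_{50}\ge\sqrt\kappa\,\rho_3$ for large $p$. Finally, $\rho_3>0$ by Theorem 1. ∎

### 3.2 Twisted rewards: vanishing regret in high dimension

**Theorem 4.** There are absolute constants $d_0,t_0,C>0$ with the following property. For all $d\ge d_0$ and $0<t\le t_0$, some family satisfying Assumption 1 with $\kappa=3$ has
$$\alpha\ge t/4\qquad\text{and}\qquad\sup_N\rho_N\le Ct^2/\log^2d .$$
The choice $\lambda=\mu$ achieves this regret.

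Together with Theorem 2, this gives the optimal order. For small $a$, large $d$ and every $N\ge3$, the infimum of $\rho_N$ over complete $3$-conditioned families of twist at least $a$ is $\Theta(a^2/\log^2d)$.

*Proof.* The construction uses Kalton's imaginary-power variant [16] of the Kalton–Peck map [15]. Implied constants in this proof are absolute.

**First step: the rewards.** Let $\omega=\pi/\log(d-1)$, which is at most $1$ for large $d$. Define
$$\Psi(x)=\sum_{j:\,x_j\neq0}x_j^2\sin\Big(\omega\log\frac{|x|}{|x_j|}\Big),\qquad L_y(\theta)=|\theta-y|^2+t\,\Psi(\theta-y).$$
Then $\Psi(x)=\operatorname{Im}(|x|^{\mathrm i\omega}S(x))$, where $S(x)=\sum_j|x_j|^{2-\mathrm i\omega}$. The function $k(s)=s|s|^{-\mathrm i\omega}$, with $k(0)=0$, is $2$-Lipschitz, and $\nabla S=(2-\mathrm i\omega)(k(x_j))_j$. Also $|S|\le|x|^2$, and the first two derivatives of $|x|^{\mathrm i\omega}$ have norms $O(|x|^{-1})$ and $O(|x|^{-2})$.

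By the product rule, $\nabla\Psi$ is Lipschitz with an absolute constant. Thus Assumption 1 holds with $\kappa=3$ for small $t$. Setting $K(x)=|x|^{\mathrm i\omega}(k(x_j))_j$, we also obtain $\nabla R_y(\theta)=G(y-\theta)$, where
$$G(x)=2x+t\nabla\Psi(x)=2x+2t\operatorname{Im}K(x)+O(t\omega|x|). \tag{3}$$
The map $G$ is odd and homogeneous of degree one.

**Second step: the regret.** Fix $x,x'$. Put $m=|x|+|x'|$ and $m_j=|x_j|+|x'_j|$. Let $D$ be diagonal with entries $(m/m_j)^{\mathrm i\omega}$, omitting coordinates where $m_j=0$. We use the inequality $s\log(b/s)\le b$ for $0<s\le b$. For each $z\in\{x,x',x+x'\}$ it gives
$$|K(z)-Dz|\le\omega m+\omega\Big(\sum_jm_j^2\Big)^{1/2}\le2\omega m .$$
Consequently $|G(x+x')-G(x)-G(x')|=O(t\omega)(|x|+|x'|)$.

Let $\bar y=\sum_i\mu_iy_i$ and $V=\sum_i\mu_i|y_i-\bar y|^2$. Lemma 3(i), applied to the vectors $\mu_i(y_i-\bar y)$, yields $|\nabla L_\mu(\bar y)|=O(t\omega)\sqrt V$. Strong convexity gives $L_\mu(\bar y)-L^*_\mu\le\frac12|\nabla L_\mu(\bar y)|^2$ and $L^*_\mu\ge V/2$. Hence $\rho_N=O(t^2\omega^2)$.

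**Third step: the twist.** Suppose that an invertible $A$ satisfies $\angle(G(x),Ax)\le\beta<\pi/2$ on a sphere centered at $0$. By homogeneity this holds for all $x\neq0$. Since $G$ commutes with every signed permutation $U$, the matrix $U^{-1}AU$ satisfies the same inequality.

The nonzero vectors within angle $\beta$ of $G(x)$ form a convex set. So the average of the matrices $U^{-1}AU$ satisfies the inequality too. This average is scalar. It is positive because $G(e_1)$ is a positive multiple of $e_1$. Thus $\angle(G(x),x)\le\beta$ for all $x\ne0$.

Take $x=e_1+w$ with $w=(0,1,\dots,1)/\sqrt{d-1}$. Our choice of $\omega$ gives $\operatorname{Im}K(x)=w+O(\omega)$. By (3), the component of $G(x)$ orthogonal to $x$ has length $\sqrt2\,t+O(t\omega)$, while $|G(x)|\le3\sqrt2$. Hence $\beta\ge t/4$ for large $d$. ∎

### 3.3 Finite pools: completeness cannot be dropped

Fix $N\ge2$. On $\mathbb R^N$, let $L_i(\theta)=|\theta-e_i|^2+t\,b(\theta)$ for $i\le N$. Here $b$ is a smooth, permutation-invariant bump around the barycenter of the simplex. Its support avoids the proper faces, and its gradient at the barycenter is nonzero. For small $t>0$, all Hessians lie between $I$ and $3I$.

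If $\mu$ has a zero entry, then $\sum_i\mu_ie_i$ is a critical point of $L_\mu$, hence optimal. For uniform $\mu$, the best soup is the barycenter, which is not critical. So RS is optimal on every $N-1$ of these rewards and suboptimal on all $N$.

## 4 Related work

**Limits of weight interpolation.** Shi et al. [2] construct networks and regularized rewards for which no soup is optimal. Xie et al. [3] give a quadratic example in which training on mixed rewards improves the soup. More recent work bounds the suboptimality of a spectral variant of souping [5] and characterizes composability for quadratic losses [6]. To our knowledge, no earlier result compares the regrets for three and for $N$ non-quadratic rewards, or gives the sharp dependence on $d$ of Theorems 2 and 4.

**Optimal points and convex hulls.** In dimension at least three, requiring optimal centers of triples to lie in their convex hull characterizes inner product norms [7, 8, 9]. This is the closest precedent for the role of the number three. Gruber [10] proved stability of the related Blaschke characterization of ellipsoids. Requiring the mean to be exactly optimal characterizes Bregman losses [11]. Our results allow approximate optimality, free coefficients $\lambda$, and losses that are not translation invariant. Theorem 4 shows that, in high dimension, small regret does not force the gradients to be close to those of any quadratic or Bregman family of zero twist.

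**Nearly linear maps.** Lemma 1 is a quantitative form of the fundamental theorem of projective geometry, whose exact versions are reviewed in [12]. It uses a classical affine chart and a doubling argument in the style of Hyers [13], and it assumes neither continuity nor injectivity. Lemma 3 is known from the theory of twisted sums. Part (i) goes back to Kalton [14], and part (ii) to Kalton and Peck [15] together with Maurey's extension theorem [17]. We include short proofs of both parts.

## 5 Discussion: limitations

Theorem 1 compares worst cases over a whole family. The triple that witnesses a failure need not belong to the original $N$ rewards, and Section 3.3 shows that testing only within a finite pool is insufficient. We have not optimized the exponent of $\kappa$, and we prove only that it is at least $1/2$. The results assume exact experts, linear preferences and global curvature bounds. They do not say whether trained networks resemble either of our main examples.

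## 6 Conclusion

On complete well-conditioned families, three rewards determine the regret of rewarded soups up to a polynomial in the condition number, while optimal two-reward fronts give essentially no guarantee. At a fixed twist, additional parameters can reduce the regret by a factor of order $\log^2d$, and no more.

---

# Supplementary material

- Appendix A.1 linearizes maps that nearly preserve coplanarity, in dimension three.
- Appendix A.2 combines these linearizations in any dimension.
- Appendix A.3 proves two estimates for nearly additive maps.
- Appendix A.4 proves Theorems 1 and 2.
- Appendix A.5 treats quadratic rewards.

## A Theoretical details

Here $O(t)$ denotes a quantity of norm at most $(2\kappa)^Ct$ for an absolute constant $C$. We write $a\gtrsim b$ if $b=O(a)$, and $a\asymp b$ if both directions hold. A number is *small* if it is at most $(2\kappa)^{-C}$ for a sufficiently large absolute $C$.

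A linear map is *well conditioned* if $|Ax|\asymp|x|$. Two or three vectors are *separated* if they are the columns of a well-conditioned matrix. Unit vectors $p,q$ are separated exactly when $|p+q|\gtrsim1$ and $|p-q|\gtrsim1$.

### A.1 Linearization in dimension three

Let $d\ge3$ and let $\delta>0$ be small. In Lemmas 1 and 2, $P$ is an arbitrary map from the unit sphere of $\mathbb R^d$ to itself satisfying
$$\langle P(u),u\rangle\ge1/\kappa, \tag{P1}$$
$$0\in\operatorname{conv}\{u_1,u_2,u_3\}\ \Longrightarrow\ \operatorname{dist}\big(0,\operatorname{conv}\{P(u_1),P(u_2),P(u_3)\}\big)\le\delta. \tag{P2}$$
Set $P(x)=P(\hat x)$ for $x\ne0$. Applying (P2) to $u,-u,-u$ gives $|P(x)+P(-x)|\le2\delta$. We use three elementary facts.

**(F1)** *If $P(x),P(x')$ are separated and $0\ne z\in\operatorname{span}(x,x')$, then $P(z)=\beta P(x)+\beta'P(x')+O(\delta)$ with $\beta,\beta'=O(1)$.*

For suitable signs, $0\in\operatorname{conv}\{\hat z,\pm\hat x,\pm\hat x'\}$. So $|\gamma P(z)+bP(x)+b'P(x')|\le3\delta$ for some $\gamma\ge0$ with $\gamma+|b|+|b'|=1$. Separation gives $\gamma+3\delta\gtrsim1-\gamma$. Hence $\gamma\gtrsim1$, and we divide by $\gamma$.

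**(F2)** *If $p,q,q'$ are separated, a vector within $\eta$ of both $\operatorname{span}(p,q)$ and $\operatorname{span}(p,q')$ is within $O(\eta)$ of $\mathbb Rp$. If $q,q'$ are separated, a vector within $\eta$ of both $\mathbb Rq$ and $\mathbb Rq'$ is $O(\eta)$.*

This follows by subtracting the two representations.

**(F3)** *Let $H$ be a plane through $0$ and $p\in\mathbb R^d$ a unit vector. The unit circle of $H$ contains a closed arc of length $1/\kappa$ on which $P(u)$ and $P(-u)$ are each separated from $p$. For every unit $q\in H$, some $u$ in this arc has $|\langle u,q\rangle|\ge\sin\frac1{2\kappa}$.*

Center the arc at a vector orthogonal to $p$. On the arc we have $|\langle u,p\rangle|\le1/(2\kappa)$, so (P1) gives separation. The points violating the last inequality form two disjoint open arcs of length $1/\kappa$, which cannot contain our closed arc.

**Lemma 1.** For every three-dimensional subspace $E$, there is a well-conditioned linear map $A_E:E\to\mathbb R^d$ such that $P(u)=\widehat{A_Eu}+O(\delta)$ for all unit $u\in E$.

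*Proof.* We build an affine chart, show that $P$ is nearly affine in it, exclude degeneracy, and extend to all of $E$.

**First step.** Choose unit vectors $a,b,e\in E$ with $b\perp P(a)$ and $e\perp P(a),P(b)$. The matrix of inner products between $(a,b,e)$ and $(P(a),P(b),P(e))$ is triangular, with diagonal entries at least $1/\kappa$. Both triples are therefore separated. Let $H=\operatorname{span}(a,b)$. By (F1),
$$\langle P(u),e\rangle=O(\delta)\qquad(0\ne u\in H). \tag{4}$$

Call $x\in H$ *good* if $|\langle P(e+x),e\rangle|\ge1/(2\kappa)$. By (P1), $\langle P(e+x),e\rangle\ge|e+x|/\kappa-|x|$. So every $x$ with $|x|\le1/(4\kappa)$ is good. Let $r_*\in[1/(4\kappa),\,1+2\kappa]$ be maximal such that the open disc of radius $r_*$ in $H$ consists of good points. On this disc define
$$Q(x)=\frac{P(e+x)}{\langle P(e+x),e\rangle}.$$
Then $|Q|\le2\kappa$ and $\langle Q,e\rangle=1$.

Let $x$ and $x+u$ be distinct points of the disc. By (4), $P(e+x)$ and $P(u)$ are separated. So (F1) gives $Q(x+u)=\beta Q(x)+\beta'P(u)+O(\delta)$ with $\beta,\beta'=O(1)$. Taking the inner product with $e$ shows that $\beta=1+O(\delta)$. Hence
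$$Q(x+u)-Q(x)\in\mathbb RP(u)+O(\delta). \tag{5}$$

**Second step.** Put $\sigma=\cos\frac1{2\kappa}$ and $r'=\frac{1+\sigma}2r_*$. Then $r_*-r'\gtrsim1$ and $r'/\sigma>r_*$. We claim that there is a linear map $B:H\to e^\perp$ of norm $O(1)$ with
$$Q(x)=Q(0)+Bx+O(\delta)\qquad(|x|\le r'). \tag{6}$$

Consider the second difference
$$D(z;x,y)=Q(z+x+y)-Q(z+x)-Q(z+y)+Q(z).$$
It vanishes if $x=0$ or $y=0$. Otherwise, by (5), it is within $O(\delta)$ of both $\mathbb RP(x)$ and $\mathbb RP(y)$. By (F2), it is $O(\delta)$ when $P(x),P(y)$ are separated.

In general, write $y=y_1+y_2$, where $y_1,y_2$ are real multiples of the endpoints of the arc in (F3) for $p=P(x)$. Then $|y_j|=O(|y|)$ and
$$D(z;x,y)=D(z;x,y_1)+D(z+y_1;x,y_2)=O(\delta).$$
This is valid for $|z|\le r'$ and $|x|,|y|\le\ell$, where $\ell\gtrsim1$ is chosen so that $\ell\le r'$ and all points involved stay in the open disc.

Let $h_1,h_2$ be an orthonormal basis of $H$. Define $B$ by $B(\ell h_j)=Q(\ell h_j)-Q(0)$, and put $f(x)=Q(x)-Q(0)-Bx$. Summing $O(1)$ second differences along $[0,z]$ gives
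$$f(z+x)=f(z)+f(x)+O(\delta)\qquad(|z|\le r',\ |x|\le\ell). \tag{7}$$

Let $m<\infty$ be the supremum of $|f|$ on the segment $[0,\ell h_j]$. On its first half, (7) with $z=x$ gives $|f|\le m/2+O(\delta)$. Since $f(\ell h_j)=0$, (7) with $z=\ell h_j-x$ gives the same bound on the second half. Thus $m=O(\delta)$.

Equation (7) now extends the bound $f=O(\delta)$ to the opposite segments, then to the disc of radius $\ell$. A further $O(1)$ steps along each ray extend it to the disc of radius $r'$. This proves (6).

**Third step.** We show that $B$ is well conditioned. Let $\eta=\|B\|+\delta$, and take $z\in H$ with $0<|z|\le r'/\sigma$. By (F3), there is a unit $u\in H$ such that $P(u),P(z)$ are separated and $|\langle u,\hat z\rangle|\ge\sin\frac1{2\kappa}$. The line $z+\mathbb Ru$ then contains a point $x$ with $|x|\le\sigma|z|\le r'$.

The vector $e+z$ lies in both $\operatorname{span}(e,z)$ and $\operatorname{span}(e+x,u)$. By (6), $Q(x)=Q(0)+O(\eta)$. So (F1) places $P(e+z)$ within $O(\eta)$ of both $\operatorname{span}(Q(0),P(z))$ and $\operatorname{span}(Q(0),P(u))$. The triple $Q(0),P(z),P(u)$ is separated by (4). Therefore (F2) gives
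$$P(e+z)=\pm P(e)+O(\eta)\qquad(|z|\le r'/\sigma). \tag{8}$$

Suppose that $\eta$ is small. Then all these $z$ are good. Since $r'/\sigma>r_*$, maximality forces $r_*=1+2\kappa$. Choose $z\in H$ orthogonal to $P(e)$ with $|z|=1+2\kappa$. By (P1) and (8),
$$2\le\langle P(e+z),e+z\rangle\le1+O(\eta),$$
a contradiction. Hence $\eta\gtrsim1$. As $\delta$ is small, $\|B\|\gtrsim1$.

Let $s_1\ge s_2$ be the singular values of $B$. There are unit vectors $p\in\mathbb R^d$ and $q\in H$ with $Bu=s_1\langle u,q\rangle p+O(s_2)$ for all unit $u\in H$. By (5) and (6), we also have $Bu\in\mathbb RP(u)+O(\delta)$. Choose $u$ from (F3) for these $p,q$. The distance from $s_1\langle u,q\rangle p$ to $\mathbb RP(u)$ is then $\gtrsim1$. So $s_2+\delta\gtrsim1$, and $s_2\gtrsim1$.

**Fourth step.** Define $A(te+x)=tQ(0)+Bx$ for $x\in H$. This map is well conditioned, since $\langle Q(0),e\rangle=1$ and $B$ is well conditioned with values in $e^\perp$. By (6), $P(w)=\pm\widehat{Aw}+O(\delta)$ on the cone
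$$\mathcal C=\{t(e+x):\ t>0,\ x\in H,\ |x|\le r'\}.$$

The vectors $e$, $e+\frac{r'}2h_1$, $e+\frac{r'}2h_2$ form a separated basis of $E$. Any unit $u\in E$ has a coordinate of size $\gtrsim1$ in this basis. So $u$ forms a separated triple with two of the basis vectors, say $w,w'$.

Choose $t\gtrsim1$ small enough that $w+tu$ and $w'+tu$ lie in $\mathcal C$. Apply (F1) to the pairs $(w,w+tu)$ and $(w',w'+tu)$. This places $P(u)$ within $O(\delta)$ of both $\operatorname{span}(Au,Aw)$ and $\operatorname{span}(Au,Aw')$. By (F2), $P(u)=\pm\widehat{Au}+O(\delta)$.

By (P1), the continuous function $\langle Au,u\rangle$ never vanishes on the unit sphere of $E$. It equals $1$ at $e$, so it is positive throughout. Using (P1) again, the sign above is always $+$. ∎

### A.2 From dimension three to any dimension

Call $F:\mathbb R^d\to\mathbb R^d$ **$\eta$-quasilinear** if it is Borel, is bounded on the unit sphere, satisfies $F(tx)=tF(x)$ for all real $t$, and satisfies
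$$|F(x+y)-F(x)-F(y)|\le\eta(|x|+|y|).$$

We need one more fact.

**(F4)** *Let $A,A'$ be well conditioned on a subspace, with $\widehat{Au}=\widehat{A'u}+O(\delta)$ for all $u\neq0$. If $|Ae_0|=|A'e_0|$ for some unit $e_0$, then $\|A-A'\|=O(\delta)$.*

First, $A'e_0=Ae_0+O(\delta)$. For a unit $u\perp e_0$, write $A'u=\beta Au+O(\delta)$ and $A'(e_0+u)=\gamma A(e_0+u)+O(\delta)$. Then $(1-\gamma)Ae_0+(\beta-\gamma)Au=O(\delta)$. Hence $\beta=1+O(\delta)$, which proves the claim.

**Lemma 2.** There is an $O(\delta)$-quasilinear map $F$ such that $F(u)=c(u)P(u)+O(\delta)$ for all unit $u$, with positive numbers $c(u)\asymp1$.

*Proof.* Fix a unit vector $e_0$. For each three-dimensional $E\ni e_0$, normalize the map of Lemma 1 by $|A_Ee_0|=1$. By (F4), the maps $A_E$ and $A_{E'}$ differ by $O(\delta)$ in operator norm on $E\cap E'$.

For each line through $0$, choose an $E$ containing it and $e_0$, and set $F=A_E$ on that line. Given $x,y$, take $E\supset\{e_0,x,y\}$. Then $F(z)=A_Ez+O(\delta|z|)$ for all $z\in E$. This proves every requirement except measurability.

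It also gives $|F(u)-F(u')|=O(\delta+|u-u'|)$ on the sphere. Replace $F$ there by an odd Borel step function on cells of diameter at most $\delta$, and extend homogeneously. This changes $F(x)$ by $O(\delta|x|)$. ∎

### A.3 Two estimates for quasilinear maps

**Lemma 3** (see [14, 15, 17])**.** Let $F$ be $\eta$-quasilinear.

- (i) If $\sum_ix_i=0$, then $|\sum_iF(x_i)|\le4\eta\sum_i|x_i|$.
- (ii) Some linear map $T$ satisfies $|F(x)-Tx|\le\sqrt2\,\eta\,\lceil\log_2(d^2+1)\rceil\,|x|$ for all $x$.

*Proof.* (i) Normalize $\sum_i|x_i|=1$. Let $X$ equal $\hat x_i$ with probability $|x_i|$. Then $\mathbb EX=0$ and $\mathbb EF(X)=\sum_iF(x_i)$. The mean $X_k$ of $2^k$ independent copies satisfies $\mathbb E|X_k|\le2^{-k/2}$. Splitting $X_{k+1}$ into two halves gives
$$|\mathbb EF(X_{k+1})-\mathbb EF(X_k)|\le\eta\,2^{-k/2}.$$
We conclude because $\mathbb EF(X_k)\to0$ and $\sum_{k\ge0}2^{-k/2}<4$.

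(ii) Each unit vector imposes a closed convex constraint on the matrix $T$, and the constraints from a basis define a compact set. By Helly's theorem, it suffices to treat $n=d^2+1$ unit vectors $u_i$. By duality, $\min_T\max_i|F(u_i)-Tu_i|$ is the maximum of $\sum_i\langle F(u_i),w_i\rangle$ subject to $\sum_i|w_i|\le1$ and $\sum_iw_iu_i^\top=0$.

Discard the indices with $w_i=0$. Put $x_i=|w_i|^{1/2}u_i$ and $z_i=|w_i|^{-1/2}w_i$. For independent standard Gaussians $\gamma_i$, let $X=\sum_i\gamma_ix_i$ and $Z=\sum_i\gamma_iz_i$. These jointly Gaussian vectors are uncorrelated, hence independent. Also $\mathbb E|X|^2\le1$ and $\mathbb E|Z|^2\le1$. Therefore
$$\sum_i\langle F(u_i),w_i\rangle=\mathbb E\Big\langle\sum_iF(\gamma_ix_i)-F(X),\,Z\Big\rangle\le\Big\|\sum_iF(\gamma_ix_i)-F(X)\Big\|_{L^2}.$$

Add the vectors $\gamma_ix_i$ along a binary tree of depth $\lceil\log_2n\rceil$. At each level, the additivity errors are odd functions of disjoint sets of Gaussians. They are thus centered and independent, and their sum has squared $L^2$ norm at most $2\eta^2\sum_i|x_i|^2\le2\eta^2$. Summing over the levels proves (ii). ∎

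### A.4 Proof of Theorems 1 and 2

Fix any $\varepsilon>\sqrt{\rho_3}$. It suffices to prove $\rho_N=O(\varepsilon^2)$ and $\alpha=O(\varepsilon\log d)$. We may assume that $\varepsilon$ is small, since $\rho_N\le\kappa$ and $\alpha\le\pi$.

For $v=y-\theta$ and $g=\nabla R_y(\theta)$, Assumption 1 gives the standard inequalities
$$|v|\le|g|\le\kappa|v|,\qquad\langle g,v\rangle\ge|v|^2,\qquad\frac{|g|^2}{2\kappa}\le L_y(\theta)\le\frac{|g|^2}2. \tag{9}$$
If $D_\mu$ is the distance from $\theta_\mu$ to the convex hull of the experts, then
$$\tfrac12D_\mu^2\le\Delta R_\mu\le\tfrac\kappa2D_\mu^2. \tag{10}$$

**First step: from gradients to experts.** Fix $\theta$ and $r>0$. The map $v\mapsto\nabla R_{\theta+v}(\theta)$ is continuous, and it is coercive by (9). Brouwer's theorem makes it surjective. For each unit $u$, choose $v(u)$ with $\nabla R_{\theta+v(u)}(\theta)=ru$, and put $P(u)=\widehat{v(u)}$. By (9), $|v(u)|\ge r/\kappa$ and (P1) holds.

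Suppose that $\sum_{i=1}^3\mu_iu_i=0$ for some $\mu\in\Delta_3$. For the experts $\theta+v(u_i)$ we then have $\theta_\mu=\theta$ and $L_\mu^*\le r^2/2$. By (10), some $\lambda\in\Delta_3$ satisfies $|\sum_i\lambda_iv(u_i)|\le\varepsilon r$. Dividing by $\sum_i\lambda_i|v(u_i)|\ge r/\kappa$ proves (P2) with $\delta=\kappa\varepsilon$. Let $F$ and $c$ be given by Lemma 2.

**Second step: other scales.** Take any $y\ne\theta$, with $v=y-\theta$ and $g=\nabla R_y(\theta)$. Pair it with the expert $\theta+w$, where $w=v(-\hat g)$, using the preference $\mu=(r,|g|)/(r+|g|)$. Then $\theta_\mu=\theta$ and $L^*_\mu\le r|g|/2$. Hence $\operatorname{dist}(0,[v,w])\le\varepsilon\sqrt{r|g|}$.

Both $v$ and $w$ have length at least $\min(r,|g|)/\kappa$. Moreover, $\operatorname{dist}(0,[\hat v,\hat w])=|\hat v+\hat w|/2$ and $|\hat w+P(\hat g)|\le2\delta$. It follows that
$$|\hat v-P(\hat g)|\le4\kappa\varepsilon\max\Big(\sqrt{r/|g|},\sqrt{|g|/r}\Big). \tag{11}$$

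**Third step: Theorem 1.** Given $y_1,\dots,y_N$ and $\mu$, set $\theta=\theta_\mu$, $v_i=y_i-\theta$ and $g_i=\nabla R_{y_i}(\theta)$. If some $v_i=0$, the regret is zero. Otherwise, apply the first two steps with
$$r^2=\sum_i\mu_i|g_i|^2\le2\kappa L_\mu^*.$$
Since $\sum_i\mu_ig_i=0$, Lemma 3(i) gives $\sum_i\mu_i|g_i|F(\hat g_i)=O(\varepsilon r)$.

Put $a_i=\mu_ic(\hat g_i)|g_i|/|v_i|$. By Lemma 2 and (11),
$$\Big|\sum_ia_iv_i\Big|\le O(\varepsilon r)+O(\varepsilon)\sum_i\mu_i\big(r^{1/2}|g_i|^{1/2}+r^{-1/2}|g_i|^{3/2}\big)=O(\varepsilon r).$$
The last step uses Jensen's inequality. By (9), $\sum_ia_i\gtrsim1$. So the soup with $\lambda_i=a_i/\sum_ja_j$ is within $O(\varepsilon r)$ of $\theta_\mu$. Equation (10) yields $\Delta R_\mu=O(\varepsilon^2)L^*_\mu$. This proves Theorem 1.

**Fourth step: Theorem 2.** We may assume that $\varepsilon\log d$ is small. Fix any $\theta$ and $r>0$, and let $T$ be given by Lemma 3(ii). For unit $u$,
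$$Tu=c(u)P(u)+O(\varepsilon\log d).$$
Thus $T$ is well conditioned, and in particular invertible. If $|y-\theta|=r$, then $r\le|g|\le\kappa r$, so (11) gives $\hat v=P(\hat g)+O(\varepsilon)$. Consequently
$$\hat g=c(\hat g)\,T^{-1}\hat v+O(\varepsilon\log d).$$
Taking $A=T^{-1}$ in the definition of the twist gives $\alpha=O(\varepsilon\log d)$. This proves Theorem 2. ∎

### A.5 The quadratic case

**Lemma 4.** Under Assumption 1, suppose that every $L_y$ is quadratic, with Hessian $H_y$. Then $\alpha=O(\sqrt{\rho_2})$, and $\inf_{\eta>0}\|H_y-\eta H_0\|=O(\sqrt{\rho_2})$ for every $y$.

*Proof.* Fix $\varepsilon>\sqrt{\rho_2}$, which we may assume small. For $y\ne z$, let $\theta$ minimize $L_y+L_z$. Put $v=y-\theta$ and $w=z-\theta$, so that $H_yv=-H_zw$. The pair argument in Appendix A.4 gives $\hat v=-\hat w+O(\varepsilon)$.

The direction $u$ of $y-z=v-w$ is therefore within $O(\varepsilon)$ of both $\hat v$ and $-\hat w$. Hence $\widehat{H_yu}=\widehat{H_zu}+O(\varepsilon)$.

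Now fix any unit $u$. Apply this to the pairs $(y,z)$ and $(0,z)$ with $z=-su$, and let $s\to\infty$. The matrices $H_z$ are uniformly well conditioned, so $\widehat{H_yu}=\widehat{H_0u}+O(\varepsilon)$. Taking $A=H_0$ bounds the twist. Applying (F4) to $H_y$ and a rescaling of $H_0$ gives the second claim. ∎
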